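\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Pc}{\mathrm{P}_{\mathrm{cvx}}}

\title{A Short Proof of the Contraction Theorem for\\
Real-Time Sequential Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the contraction theorem of Tran Dinh,
Savorgnan and Diehl for real-time sequential convex programming (RTSCP).
The exact KKT point and the RTSCP iterate are obtained from the same map, and
one Lipschitz inequality for this map yields their existence, their local
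uniqueness and the contraction estimate. The only results used are the mean
value inequality and Banach's fixed point theorem. An example shows that the
contraction factor is asymptotically sharp.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and motivation}\label{se:intro}

We study the family of optimization problems
\begin{equation*}
\left\{\begin{array}{cl}
\displaystyle\min_x & c^Tx\\
\text{s.t.} & g(x)+M\xi=0,\quad x\in\Omega,
\end{array}\right.
\tag*{$\PP(\xi)$}
\end{equation*}
indexed by a parameter $\xi\in\R^p$. The data are a vector $c\in\R^n$, a
nonlinear map $g:\R^n\to\R^m$, a matrix $M\in\R^{m\times p}$ and a convex set
$\Omega\subseteq\R^n$.

In nonlinear model predictive control, a new measurement $\xi_k$ arrives at each
sampling instant, often too soon for $\PP(\xi_k)$ to be solved accurately. The
real-time iteration \cite{Diehl2002} therefore spends only one Newton-type step
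on each measurement. Tran Dinh, Savorgnan and Diehl \cite{TSD2011} introduced
RTSCP, in which this step is a convex program that linearizes $g$ and keeps
$\Omega$. Their main result, the Contraction Theorem, says that each step
reduces the distance to the moving KKT point by a factor less than one, up to a
term proportional to $\norm{M(\xi_{k+1}-\xi_k)}$.

The proof in \cite{TSD2011} consists of two separate analyses. The first
constructs the moving KKT point by Robinson's fixed point argument
\cite{Robinson1980}. The second introduces another residual for the RTSCP step,
expands it into matrix integrals, and absorbs the resulting error terms. The
sequel \cite{TSD2012} treats inexact Jacobians under different hypotheses and
quotes Robinson's theorem for the first part.

The simplest later arguments that we know are due to Cunis and Legat
\cite{CL2022}, for a fixed parameter, and to Cunis and Kolmanovsky
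\cite{CK2024}, who allow disturbances and bound the distance to a fixed
solution. Both regard the linearization point as a parameter. They then invoke
an implicit function theorem for generalized equations (see
\cite{Dontchev2021}), which contains the fixed point analysis, to obtain a
Lipschitz map from one iterate to the next. To reach the Contraction Theorem by
this route, one adds a second existence argument for the moving KKT point and
matches the neighborhoods of the two constructions. A triangle inequality, as in
\cite{ZTD2019}, then gives the estimate. A related parametric analysis of
Newton's method appears in \cite{DR2010}.

\medskip
\noindent\textbf{Contribution.}
We prove the full theorem from a single estimate, without an implicit function
theorem. The idea is to treat the unknown $z$ and the linearization point $y$ as
\emph{one variable, measured in the norm} $\max\{\norm{z},\norm{y}\}$. The KKT
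conditions of the convex subproblem take the form $z=T(z,y,\xi)$, and one
derivative computation shows that $T$ has a Lipschitz constant $\omega<1$ in
this variable. This has two consequences.
\begin{enumerate}
\item The map $T$ is a contraction in $z$ both when $y$ is frozen and when $y$
is the primal part of $z$. The first case gives the RTSCP iterate and the second
gives the exact KKT point, on the same ball and with the same constant.
\item The distance $a$ between these two points satisfies
$a\le\omega\max\{a,b\}$, where $b$ is the distance between their linearization
points. Hence $a\le\omega b$, and there is no error term to estimate.
\end{enumerate}
Thus the argument that constructs the exact KKT point also analyzes the
algorithm. It shows in addition that the subproblem has exactly one KKT point,
and that this point lies where the regularity assumption applies. The latter
fact is used without verification in \cite{TSD2011}.

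Several ingredients are borrowed. Composing a local inverse with a residual is
Robinson's device \cite{Robinson1980}. The dependence of the subproblem on $y$,
and the passage from local to global uniqueness by convexity, are treated in
\cite{CL2022}. Contraction conditions involving a maximum of distances are
familiar in metric fixed point theory \cite{CP2007}. Our contribution is to use
such a condition to merge the two analyses. No result of these papers is
assumed.

Section~\ref{se:method} recalls the method, Section~\ref{se:estimate} states and
proves the theorem, and Section~\ref{se:example} contains the example.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The RTSCP method}\label{se:method}

Linearizing $g$ at a point $y\in\R^n$ turns $\PP(\xi)$ into the convex problem
\begin{equation*}
\left\{\begin{array}{cl}
\displaystyle\min_x & c^Tx\\
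\text{s.t.} & g(y)+g'(y)(x-y)+M\xi=0,\quad x\in\Omega.
\end{array}\right.
\tag*{$\Pc(y;\xi)$}
\end{equation*}
The method of \cite{TSD2011} solves one such problem per parameter value.
\begin{itemize}
\item[] \textbf{Initialization.} Take an approximate solution $x^0\in\Omega$ of
$\PP(\xi_0)$.
\item[] \textbf{Iteration.} For $k=0,1,2,\dots$:
\begin{enumerate}
\item Receive the parameter $\xi_{k+1}$.
\item Compute a solution $x^{k+1}$ of $\Pc(x^k;\xi_{k+1})$ and a multiplier
$\lambda^{k+1}$ for its equality constraint.
\end{enumerate}
\end{itemize}

\begin{remark}
With a constant parameter, this iteration is full-step sequential convex
programming (SCP).
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The contraction estimate}\label{se:estimate}

We write $z=(x,\lambda)\in\R^{n+m}$, and likewise $z^k=(x^k,\lambda^k)$ and
$\bar z^k=(\bar x^k,\bar\lambda^k)$. The Euclidean norm is $\norm{\cdot}$ and
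the Frobenius norm is $\norm{\cdot}_F$. Let $K:=\Omega\times\R^m$. Its normal
cone is $N_K(z):=\{u: u^T(v-z)\le0\ \text{for all } v\in K\}$ for $z\in K$, and
is empty otherwise.\footnote{This is the usual sign convention, also used in
\cite{TSD2012}. The inequality is printed the other way round in
\cite{TSD2011}. That choice would only reverse the inequality in
\eqref{eq:convex}, and the proof of Theorem~\ref{th:main} would be unchanged.}
Put
\[
\hat\varphi(z;y,\xi):=
\begin{pmatrix}c+g'(y)^T\lambda\\ g(y)+g'(y)(x-y)+M\xi\end{pmatrix}.
\]
The KKT points of $\Pc(y;\xi)$ are the solutions $z$ of the generalized equation
\begin{equation}\label{eq:KKT}
0\in\hat\varphi(z;y,\xi)+N_K(z).
\end{equation}
The KKT points of $\PP(\xi)$ are the solutions of \eqref{eq:KKT} \emph{with
$y=x$}.

For a KKT point $\bar z^k$ of $\PP(\xi_k)$, define
\[
L(z):=\hat\varphi(z;\bar x^k,\xi_k)+N_K(z),\qquad
L^{-1}(\delta):=\{z:\delta\in L(z)\}.
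\]
The hypotheses are those of \cite{TSD2011}.
\begin{itemize}
\item[] \textbf{(A1)} Problem $\PP(\xi_0)$ has a KKT point $\bar z^0$.
\item[] \textbf{(A2)} The map $g$ is of class $C^2$.
\item[] \textbf{(A3)} For some neighborhoods $\N_0$ of $0\in\R^{n+m}$ and
$\N_{\bar z^k}$ of $\bar z^k$, the set $\N_{\bar z^k}\cap L^{-1}(\delta)$
consists of one point $\psi_k(\delta)$ whenever $\delta\in\N_0$, and $\psi_k$ is
Lipschitz on $\N_0$ with constant $\gamma>0$.
\item[] \textbf{(A4)} The matrix
$E_g(\bar z^k):=\sum_{i=1}^m\bar\lambda^k_i\nabla^2g_i(\bar x^k)$ satisfies
$\norm{E_g(\bar z^k)}_F\le\kappa$, where $\gamma\kappa<1$.
\end{itemize}
Assumption (A1) only starts the sequence $\bar z^0,\bar z^1,\dots$, whose later
terms are supplied by the theorem. Assumption (A3) is strong regularity of the
subproblem $\Pc(\bar x^k;\xi_k)$. Since $0\in L(\bar z^k)$, it gives
$\psi_k(0)=\bar z^k$.

Parts (a) and (c) below make up \cite[Theorem~1]{TSD2011}, here with explicit
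constants.

\begin{theorem}[Contraction Theorem]\label{th:main}
Assume \textup{(A1)--(A4)}, fix any $\omega\in(\gamma\kappa,1)$, and let
$\bar z^k$ be as above. There are a closed ball $\N_\rho$ of radius $\rho>0$
around $\bar z^k$ and a neighborhood $\N_\tau$ of $\xi_k$ such that, for all
$\xi_{k+1}\in\N_\tau$ and $z^k\in\N_\rho$:
\begin{itemize}
\item[\textup{(a)}] $\PP(\xi_{k+1})$ has exactly one KKT point
$\bar z^{k+1}=\bar z(\xi_{k+1})$ in $\N_\rho$;
\item[\textup{(b)}] $\Pc(x^k;\xi_{k+1})$ has exactly one KKT point $z^{k+1}$,
and $z^{k+1}\in\N_\rho$;
\item[\textup{(c)}] these points satisfy
\begin{equation}\label{eq:main}
\norm{z^{k+1}-\bar z^{k+1}}\le\omega\norm{z^k-\bar z^k}
+\frac{\omega\gamma}{1-\omega}\norm{M(\xi_{k+1}-\xi_k)}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Part 1 constructs the map $T$ and proves the inequality \eqref{eq:T}. Part 2
reads off the conclusions.

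\medskip
\noindent\textbf{Part 1.}
\textit{Step 1.1.} Consider the residual
\[
r(z,y,\xi):=\hat\varphi(z;\bar x^k,\xi_k)-\hat\varphi(z;y,\xi).
\]
The parameter enters only through the additive term $-(0,M\xi)$. So the
derivative $r'$ with respect to $(z,y)$ does not depend on $\xi$, and it is
continuous by (A2). We have
\[
r(\cdot,\bar x^k,\xi_k)\equiv0,\qquad
\partial_y r(z,y,\xi)\,h=-\begin{pmatrix}
\sum_i\lambda_i\nabla^2g_i(y)\,h\\ g''(y)[h,x-y]\end{pmatrix}.
\]
Hence $r'(\bar z^k,\bar x^k)$ is the linear map
$(d,h)\mapsto(-E_g(\bar z^k)h,\,0)$.

Give the pairs $(z,y)$ the norm $\max\{\norm{z},\norm{y}\}$. By (A4), the
operator norm of $r'(\bar z^k,\bar x^k)$ is at most $\kappa<\omega/\gamma$.
Choose $\rho>0$ so small that $r'$ has operator norm at most $\omega/\gamma$ on
the ball
\[
\B:=\{(z,y):\ \norm{z-\bar z^k}\le\rho,\ \norm{y-\bar x^k}\le\rho\},
\]
that $\N_\rho\subseteq\N_{\bar z^k}$, and that
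$\{\delta:\gamma\norm{\delta}\le\rho\}\subseteq\N_0$. By the mean value
inequality, $r(\cdot,\cdot,\xi)$ is Lipschitz on $\B$ with constant
$\omega/\gamma$.

\smallskip
\noindent\textit{Step 1.2.} Let
$\N_\tau:=\{\xi:\gamma\norm{M(\xi-\xi_k)}<(1-\omega)\rho\}$. Since
$r(\bar z^k,\bar x^k,\xi_k)=0$,
\[
\gamma\norm{r(z,y,\xi)}\le\omega\rho+\gamma\norm{M(\xi-\xi_k)}<\rho
\qquad\text{on }\B\times\N_\tau.
\]
By (A3) and $\psi_k(0)=\bar z^k$, the map $T:=\psi_k\circ r$ is therefore
defined on $\B\times\N_\tau$, takes its values in the interior of $\N_\rho$, and
satisfies
\begin{equation}\label{eq:T}
\norm{T(z,y,\xi)-T(\tilde z,\tilde y,\tilde\xi)}
\le\omega\max\{\norm{z-\tilde z},\norm{y-\tilde y}\}
+\gamma\norm{M(\xi-\tilde\xi)}.
\end{equation}
Adding $r(z,y,\xi)$ to both sides of \eqref{eq:KKT} turns it into
$r(z,y,\xi)\in L(z)$. Thus, on $\B\times\N_\tau$,
\begin{equation}\label{eq:fix}
\text{\eqref{eq:KKT} holds}\quad\Longleftrightarrow\quad z=T(z,y,\xi).
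\end{equation}

\medskip
\noindent\textbf{Part 2.}
\textit{Step 2.1.} Let $\xi_{k+1}\in\N_\tau$ and $z^k\in\N_\rho$. The projection
$z\mapsto x$ does not increase distances. So, by \eqref{eq:T}, both
\[
z\mapsto T(z,x,\xi_{k+1})\qquad\text{and}\qquad z\mapsto T(z,x^k,\xi_{k+1})
\]
are contractions of $\N_\rho$ into itself. By Banach's theorem they have unique
fixed points, which we call $\bar z^{k+1}$ and $z^{k+1}$, respectively. By
\eqref{eq:fix}, these are the only KKT points in $\N_\rho$ of $\PP(\xi_{k+1})$
and of $\Pc(x^k;\xi_{k+1})$. This proves (a).

\smallskip
\noindent\textit{Step 2.2.} We now have three identities:
\[
z^{k+1}=T(z^{k+1},x^k,\xi_{k+1}),\quad
\bar z^{k+1}=T(\bar z^{k+1},\bar x^{k+1},\xi_{k+1}),\quad
\bar z^k=T(\bar z^k,\bar x^k,\xi_k).
\]
Apply \eqref{eq:T} to the first two and to the last two:
\begin{align*}
\norm{z^{k+1}-\bar z^{k+1}}
 &\le\omega\max\{\norm{z^{k+1}-\bar z^{k+1}},\norm{z^k-\bar z^{k+1}}\},\\
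\norm{\bar z^{k+1}-\bar z^k}
 &\le\omega\norm{\bar z^{k+1}-\bar z^k}+\gamma\norm{M(\xi_{k+1}-\xi_k)}.
\end{align*}
Since $\omega<1$, these inequalities say that
\[
\norm{z^{k+1}-\bar z^{k+1}}\le\omega\norm{z^k-\bar z^{k+1}},\qquad
\norm{\bar z^{k+1}-\bar z^k}\le\frac{\gamma}{1-\omega}\norm{M(\xi_{k+1}-\xi_k)}.
\]
The triangle inequality through $\bar z^k$ gives \eqref{eq:main}.

\smallskip
\noindent\textit{Step 2.3.} To complete (b), we exclude KKT points of the
subproblem outside $\N_\rho$. Write its equality constraint as $\ell(x)=0$,
where $\ell(x):=g(x^k)+g'(x^k)(x-x^k)+M\xi_{k+1}$. If $\ell(x)=0$, then
$g'(x^k)(v-x)=\ell(v)$ for all $v$. So the KKT conditions read
\begin{equation}\label{eq:convex}
x\in\Omega,\qquad\ell(x)=0,\qquad
c^Tx\le c^Tv+\lambda^T\ell(v)\quad\text{for all }v\in\Omega.
\end{equation}
They define a convex set of pairs $(x,\lambda)$. The point $z^{k+1}$ is isolated
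in this set, because it is interior to $\N_\rho$ and is the only KKT point
there. A convex set with an isolated point has no other point.
\end{proof}

\begin{remark}\label{re:slater}
No Slater condition has to be assumed. By \eqref{eq:convex}, $x^{k+1}$ solves
the subproblem, and any solution satisfies \eqref{eq:convex} with the multiplier
$\lambda^{k+1}$. By (b), $x^{k+1}$ is therefore the only solution.
\end{remark}

One map $T$ serves for as long as the parameter stays in $\N_\tau$. This gives a
statement about the whole run of the method, which includes the local
convergence of SCP \cite[Corollary~1]{TSD2011}.

\begin{corollary}
Assume \textup{(A1)--(A4)} for $k=0$ only, and take $\omega$, $\N_\rho$,
$\N_\tau$ and $\bar z(\cdot)$ from Theorem~\ref{th:main} for $k=0$. Let
$z^0\in\N_\rho$, and let $\xi_k\in\N_\tau$ for all $k$. Then the RTSCP iterates
are uniquely defined, remain in $\N_\rho$, and satisfy \eqref{eq:main} for all
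$k\ge0$, with $\bar z^k=\bar z(\xi_k)$. In particular, if the parameter is
constant, then $\norm{z^{k+1}-\bar z^0}\le\omega\norm{z^k-\bar z^0}$ for all
$k\ge0$.
\end{corollary}

\begin{proof}
The first two claims follow by induction from (b) and Remark~\ref{re:slater}. By
\eqref{eq:fix}, the three identities of Step~2.2 hold for every $k$ with the map
$T$ constructed at $k=0$. That step uses only these identities and \eqref{eq:T}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: sharpness of the contraction factor}\label{se:example}

Fix $\kappa\in(0,1)$, write $x=(u,s,t)\in\R^3$, and consider
\[
\min_x\ s+t\qquad\text{s.t.}\qquad t+\tfrac{\kappa}{2}u^2+\xi=0,\qquad
x\in\Omega:=\{x: s\ge\tfrac12u^2\},
\]
with $\xi_k=\xi_{k+1}=0$. The normal vectors to $\Omega$ at a boundary point are
$\mu(u,-1,0)$ with $\mu\ge0$. The only KKT point is $\bar z=(0,0,0,-1)$, and
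$\norm{E_g(\bar z)}_F=\kappa$. Solving $\delta\in L(z)$ for small $\delta$ gives
\[
\psi_k(\delta)=\Bigl(\frac{\delta_1}{1-\delta_2},\
\frac{\delta_1^2}{2(1-\delta_2)^2},\ \delta_4,\ \delta_3-1\Bigr).
\]
The derivative of this map at $0$ has operator norm $1$. Hence (A3) and (A4)
hold for every $\gamma\in(1,1/\kappa)$, and Theorem~\ref{th:main} applies with
every $\omega\in(\kappa,1)$.

On the other hand, one step from $z^k=(a,\tfrac12a^2,0,-1)$ leads to
\[
z^{k+1}=\bigl(\kappa a,\ \tfrac12\kappa^2a^2,\
\kappa(\tfrac12-\kappa)a^2,\ -1\bigr).
\]
Therefore $\norm{z^{k+1}-\bar z}/\norm{z^k-\bar z}\to\kappa$ as $a\to0$. No
factor $\omega<\kappa$ is valid in \eqref{eq:main}, however small the
neighborhoods are.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
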